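# NEARLY OPTIMAL SUBDIVISION DIRECTION SELECTION WITHOUT LOOK-AHEAD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study interval branch-and-bound methods in $n\ge2$ variables that evaluate only the boxes they generate and never undo a bisection. The inclusion functions are isotone, the cut-off level is given, and each side is halved at most $L$ times. Let $S$ be the number of final boxes under the best choice of directions for the problem at hand. For fixed $n$ and $\delta>0$, we give a deterministic depth-first rule that needs at most $S^{1+\delta}\,\mathrm{poly}(L)$ boxes and $\mathrm{poly}(L)$ memory on every problem. A second rule uses more memory and needs $2^{O(\sqrt L)}S$ boxes. For fixed $n\ge3$, no deterministic method improves the order $\sqrt L$. A third rule needs $S^{O(\log nL)}$ boxes, uniformly in the dimension. In best-first order, by contrast, the best possible exponent of $S$ is exactly $n$, and rules that see only the current box can need exponentially many boxes in terms of $S$.

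**Key words.** global optimization, interval subdivision, branching rule, competitive analysis

**AMS subject classifications.** 65K05, 90C30, 68W27

## 1. Introduction

Consider the problem
$$f^*=\min_{x\in X}f(x),\qquad X=[0,1]^n,\quad n\ge2, \tag{1}$$
with $f$ continuously differentiable. For a box $Y\subseteq X$, inclusion functions $F(Y)$ and $F'(Y)$ enclose the ranges of $f$ and of its gradient. We assume *isotonicity*: a smaller box never receives a larger enclosure. The length of the longest side of $Y$ is written $w(Y)$.

An interval method bisects boxes until the enclosures dispose of all the pieces, and it must choose a direction for each bisection. Csendes and Ratz [8] studied convergence for rules that decide from $Y$, $F(Y)$ and $F'(Y)$, and found large differences in cost among four such rules, A to D (see also [15]). They set aside rules based on earlier iterations because of the storage these might need. They also regarded the problem class as too broad for a theoretical comparison.

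We show that one rule can come close to the best possible sequence of directions on every problem in this class, once a cut-off level and a resolution are given. It requires no additional evaluation and little storage. This is unexpected, since one wrong bisection can double the remaining work, and the errors along a branch appear to multiply. In depth-first order, however, only a few boxes are waiting at any time. What is learned in one half of a wrongly cut box can be used in the other half before that half is cut further.

The general convergence speed estimates for interval methods, such as those in [7], concern the worst problem in a class. Comparison with the smallest tree for the same problem is more common in integer programming. There, strong branching and its approximations can be exponentially worse than that tree [6, 9], and the size of the smallest tree is hard to approximate [11]. Pseudocosts [2] and last-conflict reasoning [13] are heuristics that use earlier iterations. Best-first order is optimal when the direction at each node is fixed in advance (see [4]). Our results show that it can be far from optimal when the directions must be learned.

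The closest positive results are the quasi-polynomial algorithms of Ehrenfeucht and Haussler [10] and of Beame and Pitassi [3], which build trial trees and discard them. The algorithm of Abo Khamis et al. [1] is analyzed against the smallest cover by dyadic boxes, but it asks an oracle for the discardable boxes containing a point. None of these is a direction selection rule in the sense of [8], where every cut is permanent and every evaluated box belongs to the final tree.

We borrow several devices. Doubling budgets are familiar from restart strategies [14]. The weights in Theorem 3.3 follow an idea of Chan [5]. Rule G combines the halving argument of [10] with the layered learning of decision lists (cf. [12]).

## 2. Model algorithm and direction selection rules with memory

Fix a resolution $L\ge1$ and put $d=nL$. A *grid box* is a full-dimensional subbox of $X$ with vertices in $2^{-L}\mathbb Z^n$. A *dyadic interval* of *level* $\ell\le L$ arises from $[0,1]$ by $\ell$ bisections. A *dyadic box* is a product of such intervals, and its *depth* is the sum of their levels. A dyadic box of depth $d$ is a *cell*. Direction $i$ is *admissible* for $Y$ if $Y_i$ has level less than $L$. Two boxes *meet* if their interiors intersect. When a direction $i$ is understood, $H[I]$ denotes the box $H$ with its $i$th side replaced by $I$.

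Let a cut-off level $z\ge f^*$ and a tolerance $\varepsilon>0$ be given. A grid box $Y$ is *finished* if
$$\min F(Y)\ge z-\varepsilon,\quad\text{or}\quad 0\notin F_j'(Y)\text{ for some }j,\quad\text{or}\quad Y\text{ is a cell}. \tag{2}$$
Grid subboxes of finished boxes are finished. Our upper bounds use no other property of (2). The algorithm is the following.

**Step 0.** If $X$ is finished, stop. Otherwise put $X$ on the list.

**Step 1.** Choose an admissible direction for the leading box $Y$ of the list.

**Step 2.** Bisect $Y$, evaluate both halves, and replace $Y$ by those that are unfinished.

**Step 3.** Stop if the list is empty. Otherwise return to Step 1.

In *best-first* order, used in [8], the leading box has the smallest $\min F(Y)$. In *depth-first* order the list is a stack. If $N$ bisections are made, then $2N+1$ boxes are evaluated and the resulting tree has $N+1$ leaves.

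Suppose, as in [8], that some global minimizer is stationary. At termination, $f^*$ is then at least the smallest of $z-\varepsilon$ and the lower bounds of the generated cells. If $w(F(Y))\le Cw(Y)$ and $L\ge\log_2(C/\varepsilon)$, then $z$ and the upper bounds of those cells complete an enclosure of $f^*$ of width at most $\varepsilon$. Thus one may take $L=O(\log(1/\varepsilon))$.

**Definition 2.1.** *$S$ is the least number of leaves of a bisection tree on $X$ whose leaves are all finished. $S_0\le S$ is the corresponding minimum when each box may be cut along any axis-parallel grid hyperplane.*

This benchmark includes every rule of [8]. If the algorithm of that paper stops after $N'$ bisections within the resolution $L$, all its leaves satisfy (2) with $z=f^*$, so $S\le N'+1$.

The following three rules use depth-first order and do not know $S$.

**Rule E.** Fix an integer $r\ge1$. The *stops* are $L$ and the numbers $0,r,2r,\dots$ below $L$. A *block* is a dyadic box whose levels are all stops. Its *$i$-slices* are the blocks obtained by refining its $i$th side to the next stop.

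The rule keeps a tree of *records*, each labeled by a block. A new record is *blank*. Later it runs a sequence of *trials*, each with a direction and a budget: first every admissible direction with budget 1, then every admissible direction with budget 2, then 4, and so on. Starting a trial in direction $i$ erases the descendants of the record and creates one blank child for each $i$-slice. This affects only the records, and no box is evaluated. Initially there is one blank record, labeled $X$.

Given the leading box $Y$, walk down from the root as long as the block of a child contains $Y$.

- If the walk ends at a record running a trial, select the direction of that trial.
- If it ends at a blank record, *charge* every record on the walk once. The highest record whose present trial has now received as many charges as its budget starts its next trial. If there is none, the blank record starts its first trial. Then repeat the walk.

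Rules F and G are given by recursive procedures $P_j$. A call of $P_j$ is made on the leading box $H$. It works only on subboxes of $H$, which form the top of the stack. It *succeeds* as soon as none of them is listed. It may instead *fail*, leaving all its bisections in place. The procedure $P_0$ fails immediately. Each rule consists of calling $P_{d+2n}$ on $X$. Below, $j\ge1$, and $Y$ is the current leading box.

**Rule F.** Fix an integer $b\ge2$ and put $Q=4bL$. The procedure $P_j$ makes passes $i=1,\dots,n$. Each pass starts with no *marked* intervals and repeats the following.

- If $Y_i$ is marked, bisect $Y$ in direction $i$.
- Otherwise call $P_{j-1}$ on $Y$. If that call fails, let $I$ be the longest unmarked dyadic interval with $Y_i\subseteq I\subseteq H_i$. If $I$ has level $L$, or $Q$ intervals are already marked, abandon the pass. Otherwise mark $I$.

The procedure fails when it abandons pass $n$.

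**Rule G.** The procedure $P_j$ first calls $P_{j-1}$ on $H$. If this fails, it continues with a set $\mathcal R$ of boxes, initially empty.

A box is *clean* if it contains no member of $\mathcal R$. For a dyadic box $G$ other than a cell, let $G^+$ be the closure of what remains after all its clean halves, in all admissible directions, are removed. This is a dyadic box or empty. Put $G^+=\emptyset$ if $G$ is a cell or empty. With the current $\mathcal R$, define $H_0=H$ and $H_{t+1}=H_t^+$. The procedure repeats the following.

- If $H_{d+1}\ne\emptyset$, fail. Otherwise take the largest $t$ with $Y\subseteq H_t$.
- If $Y$ lies in a clean half of $H_t$, call $P_{j-1}$ on $Y$, and add $Y$ to $\mathcal R$ if the call fails.
- Otherwise $Y$ meets a clean half of $H_t$ without lying in it. Bisect $Y$ in the first direction that has such a half. One half of $Y$ then lies in that clean half.

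In both rules, $P_j$ begins by calling $P_{j-1}$ on the same box. Hence, if $P_j$ succeeds on $X$ for some $j\le d+2n$, the whole run consists of the bisections of that call.

## 3. Efficiency of the direction selection rules

**Lemma 3.1.** (a) *In depth-first order the list never holds more than $d$ boxes.*

(b) *Let $T$ be a tree of cuts along grid hyperplanes, and let $H$ be a grid box contained in no leaf. There is a direction $i$ such that $H_i\not\subseteq R_i$ for every leaf $R$ meeting $H$. If $T$ is a bisection tree and $H$ is dyadic, then $R_i\subsetneq H_i$ for all these leaves.*

*Proof.* (a) Depths increase strictly from the bottom of the stack to the top, except that the top two may be equal. After the first bisection they lie between $1$ and $d-1$.

(b) Let $G$ be the smallest node containing $H$, and let $i$ be the direction of its cut. This cut passes through the interior of $H$, and each leaf meeting $H$ lies on one side of it. In the dyadic case the midpoint of $G_i$ is interior to $H_i$, so $H_i=G_i$. □

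**Theorem 3.2.** *For every problem with the test* (2), *Rule E satisfies*
$$N\le d\,2^{(n+1)r}(4n)^{n\lceil L/r\rceil}\,S .$$
*For fixed $n$, the choice $r=\lceil\sqrt L\rceil$ gives $N\le2^{O(\sqrt L)}S$.*

*Proof.* 1. For a block $H$, let $\sigma(H)$ be the least number of finished blocks into which $H$ can be divided by repeated slicing. We first show that
$$\sigma(X)\le2^{n(r-1)}S. \tag{3}$$
Take an optimal bisection tree. Starting from $X$, slice each block that lies in no leaf, in the direction supplied by Lemma 3.1(b). This preserves the following property: if a block meets a leaf $R$, each of its levels is at most the corresponding level of $R$ rounded up to a stop. A final block lies in a leaf $R$, so it has exactly these rounded levels. Each leaf therefore contains at most $2^{n(r-1)}$ final blocks.

2. Let $h(H)$ be the number of slicings that lead from $H$ to a cell, so that $h(X)=n\lceil L/r\rceil$. We claim that a record labeled $H$ receives at most $(4n)^{h(H)}\sigma(H)$ charges during its existence.

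A charged record contains the unfinished leading box, so a record with a finished block is never charged. For unfinished $H$, use induction on $h(H)$. Let $i$ be the first direction of an optimal slicing of $H$. Every charge received during a trial in direction $i$ is also received by one of the children created for that trial. By induction, such a trial receives at most
$$M=(4n)^{h(H)-1}\sigma(H)$$
charges. Let $B$ be the power of two with $M<B\le2M$. The record never advances beyond the trial with direction $i$ and budget $B$. Including the one charge it receives while blank, its total is at most $1+n(2B-1)\le4nM$. This proves the claim.

Each charge to the root starts exactly one trial. Thus the whole run has at most $(4n)^{h(X)}\sigma(X)$ trials. In particular, every selection terminates.

3. We show that one trial orders at most $d\,2^r$ bisections. Let it have block $H$ and direction $i$. The $i$th side of a box that it bisects is one of fewer than $2^r$ dyadic intervals. Fix such an interval $I$, and fix a box $Z$ that is listed when the trial starts. By Lemma 3.1(a), it suffices to prove that the trial bisects at most one box $Y\subseteq Z$ with $Y_i=I$.

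Suppose that it bisects two, $Y$ and $Y'$. Neither descends from the other, since bisection in direction $i$ changes the $i$th side. Their last common ancestor $W\subseteq Z$ was therefore bisected while the trial was running. The cut separated $Y$ from $Y'$, so it passed through the interior of $H[I]$.

While our trial runs, the trials of all ancestors of its record remain unchanged. Since $W$ meets $H$, the walk that selected the direction for $W$ ended in one of three places.

- At a proper ancestor of our record, with direction $k$. Then $W_k$ has a smaller level than $H_k$, so its midpoint is not interior to $H_k$.
- At our record. Then $W$ was cut in direction $i$ and $W_i\supsetneq I$, so the cut point is not interior to $I$.
- At a proper descendant. Then $W$, and hence $Y$, lies in an $i$-slice of $H$, so our trial cannot have ordered the bisection of $Y$.

Each case is a contradiction. Multiplying the bounds of parts 2 and 3 and using (3) proves the theorem. □

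When $L=O(\log(1/\varepsilon))$, the loss is a factor $\varepsilon^{-o(1)}$. Thus, if some choice of directions solves a problem with $O(\varepsilon^{-\lambda})$ boxes, Rule E needs at most $\varepsilon^{-\lambda-o(1)}$. Its records may take much space, however. The next theorem avoids this, and it also allows the competing tree to use arbitrary grid cuts.

**Theorem 3.3.** *Let $p\ge1$ be an integer, $A=12d^2$, and $b=A^p$. For every problem with the test* (2), *Rule F empties the list, and*
$$N+1\le A^{n(p+1)}\,\bigl(2^{n-1}S_0\bigr)^{1+1/p}.$$
*At any time it holds at most $d$ listed boxes, $3d+1$ active calls, and $A^{p+1}$ marked intervals.*

*Proof.* 1. Let $t_j$ be the largest number of bisections in a call of $P_j$, whether it succeeds or fails. Then $t_0=0$. Consider pass $i$ of a call on $H$.

When an interval $I$ is marked, all larger dyadic intervals between $I$ and $H_i$ are already marked. For the rest of the pass, a box whose $i$th side contains $I$ is cut only in direction $i$. Consequently each of the at most $d$ boxes listed at that moment yields at most one box with $i$th side $I$. The pass itself thus orders at most $dQ$ bisections.

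At most $Q+1$ of its calls fail, and the pass continues after at most $Q$ of these. Each successful call shortens the list. Each bisection ordered by the pass lengthens the list by at most one, and each failed call lengthens it by at most $d-1$. The number of calls is therefore at most
$$d+dQ+(d-1)Q+(Q+1)\le3dQ.$$
Summing over the passes gives $t_j+1\le3ndQ\,(t_{j-1}+1)$. Since $3ndQ=Ab$,
$$t_j+1\le(Ab)^j. \tag{4}$$

2. Fix a tree of grid cuts with $S_0$ finished leaves. For a leaf $R$ and a dyadic box $H$, let $e(R,H)$ count the directions $k$ with $H_k\not\subseteq R_k$. Put
$$\Phi(H)=\sum_{\substack{R\text{ meets }H\\ e(R,H)\ge1}}(2b)^{e(R,H)-1}.$$
This quantity does not increase on passing to a subbox. It is at least 1 on unfinished boxes, and $\Phi(X)\le(2b)^{n-1}S_0$.

We claim that a call of $P_j$ on $H$ succeeds whenever $\Phi(H)<b^j$. For $j=0$, no listed box satisfies the hypothesis. For $j\ge1$, take $i$ from Lemma 3.1(b). It suffices to show that pass $i$, if reached, is never abandoned.

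Suppose a call of $P_{j-1}$ on $Y$ fails in this pass, and let $I$ be the interval then considered. By induction,
$$\Phi(H[I])\ge\Phi(Y)\ge b^{j-1}.$$
If a leaf $R$ meets $H[I]$ and $I\subseteq R_i$, then $e(R,H[I])=e(R,H)-1$ by the choice of $i$. Together these leaves contribute at most $\Phi(H)/(2b)<b^{j-1}/2$.

Every other leaf meeting $H[I]$ has an endpoint of $R_i$ in the interior of $I$, and it contributes the same weight as it does to $\Phi(H)$. These leaves have total weight greater than $b^{j-1}/2$. In particular, $I$ has a grid point in its interior, so its level is less than $L$.

Each leaf has two endpoints in direction $i$, so it counts for at most two intervals of a given level. Since $\Phi(H)<b^j$, fewer than $4b$ intervals of each level can occur as $I$. Altogether fewer than $Q=4bL$ occur. Neither reason for abandoning the pass arises, and the claim follows.

3. Take $j=n+\lfloor\log_b(2^{n-1}S_0)\rfloor$. Then $\Phi(X)<b^j$, and $j\le d+2n$ because $S_0\le2^d$. By (4),
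$$N+1\le(Ab)^n\bigl(2^{n-1}S_0\bigr)^{1+\log_bA},$$
which is the stated bound. Finally, at most $d+2n\le3d$ active calls hold marks, and each holds at most $Q\le4bd$. □

The factors in these two theorems grow exponentially with $n$. The following bound is uniform in the dimension.

**Theorem 3.4.** *For every problem with the test* (2), *Rule G empties the list, uses memory polynomial in $d$, and satisfies*
$$N+1\le S^{\,1+5\log_2(d+1)}.$$

*Proof.* 1. Within one call, each $H_t$ can only grow as $\mathcal R$ grows. To see this, let $\mathcal R\subseteq\mathcal R'$, and let $G\subseteq G'$ be dyadic boxes with $G$ not a cell. An $\mathcal R'$-clean half of $G'$ that meets $G$ covers either a half of $G$ or all of $G$. The covered part is thus a union of $\mathcal R$-clean halves of $G$. Hence $G^+$, formed with $\mathcal R$, lies in $(G')^+$, formed with $\mathcal R'$. This is trivial when $G$ is a cell or empty. Induction on $t$ gives the assertion.

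For each $t\le d$, the box $H_t$ therefore takes at most $d+1$ nonempty values, each with at most $2n$ halves. Every addition to $\mathcal R$ makes a clean half of a current $H_t$ permanently unclean. So there are at most $2n(d+1)^2$ additions. They divide the call into at most $2(d+1)^3$ periods in which $\mathcal R$ is constant.

During a period, each bisection ordered by $P_j$ separates off a piece that is either finished or passed whole to $P_{j-1}$. Each of the at most $d$ boxes listed at the start of the period thus causes at most $d$ such bisections and $d+1$ calls. Including the initial call, and defining $t_j$ as before, we obtain
$$t_j+1\le2(d+1)^5(t_{j-1}+1).$$
The bound on $|\mathcal R|$ also gives the memory bound.

2. Let $c(H)$ be the least number of finished leaves of a bisection tree on $H$. Restricting a tree shows that $c(G)\le c(H)$ for dyadic $G\subseteq H$. We claim that $P_j$ succeeds on $H$ if $c(H)<2^{j+1}$.

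For $j=0$, such a box is never listed. For $j\ge1$, induction gives $c(Y)\ge2^j$ for all $Y\in\mathcal R$, so every dyadic box with $c<2^j$ is clean. Every dyadic $G\subseteq H$ other than a cell has such a half. If $G$ is finished, any half will do. Otherwise take the cheaper half under an optimal first cut. Thus the depth of $H_t$ increases until $H_t$ is empty, so $H_{d+1}=\emptyset$ throughout the call.

Taking $j=\lfloor\log_2S\rfloor\le d$ gives $N+1\le(2(d+1)^5)^{\log_2S}$. □

With $L=1$, a bisection can be read as fixing a binary variable. Theorem 3.4 then applies to 0–1 programs with a given incumbent, provided that any free variable may be selected and that subproblems of pruned problems are pruned.

The cut-off level can also be improved during the run, for example by local search. Whenever it decreases, remove the listed boxes that become finished. Reset the memory of the rule after iterations $1,2,4,\dots$, keeping the list. After a reset, Rule E starts from a blank record for $X$, while Rules F and G call $P_{d+2n}$ on the listed boxes in turn.

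**Corollary 3.5.** *Suppose that the cut-off level is at most $z$ from iteration $N_0$ on. Let $B$ be the bound of Theorem 3.2, 3.3 or 3.4 for the level $z$. Then the corresponding rule with resets satisfies $N\le4\max\{N_0,dB\}$.*

*Proof.* The three proofs remain valid if additional boxes are removed. They need only that every listed box is unfinished for the level $z$ and that the list has length at most $d$. The proof for Rule E allows any such initial list. For Rules F and G, every listed box $Z$ has $\Phi(Z)\le\Phi(X)$ and $c(Z)\le c(X)$.

Let $2^k$ be the least power of two with $2^k\ge\max\{N_0,dB\}$. After the reset at iteration $2^k$, at most $dB$ bisections remain. Hence $N\le2^{k+1}$. □

## 4. Limits of direction selection

In this section a method knows $n$, $L$, $z$ and $\varepsilon$. Unless stated otherwise, it sees $F$ and $F'$ only on the boxes it generates.

The examples have $f=0$, $F'=0$ and $z=f^*=0$, so all their difficulty comes from overestimation. Let $\varphi$ map dyadic boxes to $\{0,1/n,\dots,1\}$, vanish on cells, and not increase on passing to subboxes. Extend it to any box $Y$ by taking its maximum over the dyadic boxes in $Y$, or zero if there are none. Put
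$$F(Y)=2^{-L}[-\varphi(Y),\varphi(Y)],\qquad\varepsilon=2^{-L}/(2n).$$
Then $F$ is an isotone inclusion function with $w(F(Y))\le w(Y)$, so the assumptions of [8] hold. A dyadic box is finished exactly when $\varphi$ vanishes on it.

We begin with a class that contains all the rules considered in [8].

**Theorem 4.1.** *Suppose a possibly randomized rule decides only from the leading box, its ancestors, and the enclosures on these boxes. Then, for any order of the list, there is a problem with*
$$S\le L+1,\qquad\mathbb E(N+1)\ge2^{(n-1)L}/n.$$

*Proof.* For a direction $i$ and an interval $I$ of level $L$, put $\varphi(Y)=1$ if $Y_i\supsetneq I$, and $\varphi(Y)=0$ otherwise. Bisecting toward $I$ gives $S\le L+1$.

Fix the random choices of the rule. All unfinished boxes in these $n2^L$ problems have the same enclosures. Thus every run is part of one tree, determined by the rule, whose leaves are the $2^{nL}$ cells. If the parent of a cell $C$ in that tree is cut in direction $i$, then $C$ is a leaf of the run on problem $(i,C_i)$. The runs therefore have at least $2^{nL}$ leaves in total. Averaging proves the theorem. □

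In best-first order, even unlimited memory and bounded look-ahead do not give a nearly linear bound.

**Theorem 4.2.** (a) *There is a rule with memory that satisfies $N+1\le S^n$ for every problem and every order of the list.*

(b) *Let $a\ge0$ and $L>(n-1)(a+1)$. Consider any possibly randomized best-first method with unlimited memory. Allow it to evaluate, at no cost, all boxes obtainable from listed boxes by at most $a$ bisections. There is a problem with $S=2^L$ and*
$$\mathbb E(N+1)\ge\frac{S^n}{n!\,2^{(a+1)n(n-1)/2}}.$$

*Proof.* (a) Keep a set of marked intervals for each direction. If no side of $Y$ is marked, mark all its admissible sides. Then bisect a marked side.

By the proof of Lemma 3.1(b), each marking step newly marks a side that is bisected at an internal node of a fixed optimal tree. There are thus at most $S-1$ marking steps. All cuts lie on at most $S-1$ hyperplanes per direction, so there are at most $S^n$ leaves.

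(b) Choose a uniformly random permutation $\pi$ of the directions. For $m=1,\dots,n$, put
$$A_m=\{\pi(m),\dots,\pi(n)\},\qquad\ell_m=L-(n-m)(a+1).$$
A box *passes stage $m$* if its level is at least $\ell_m$ in some direction of $A_m$. It then passes all earlier stages as well. Let $\varphi(Y)$ be the fraction of the $n$ stages that $Y$ does not pass. A box is finished exactly when its level in direction $\pi(n)$ is $L$. Hence $S=2^L$.

Let $\tau_m$ be the first time at which all leaves pass stage $m$. Until then, best-first order bisects only boxes that do not pass stage $m$. Every evaluated box therefore has level at most $\ell_m+a$ in all directions of $A_m$, and passes no later stage. For fixed random choices of the method, the run up to $\tau_m$ depends only on $\pi(1),\dots,\pi(m-1)$.

Fix a point $x$ with no dyadic coordinate. At time $\tau_m$, its leaf has level $\ell_m$ in a direction $j_m\in A_m$ determined by the run so far. Conditionally on the past, $\pi(m)$ is uniform on $A_m$. So with probability $1/n!$ we have $j_m=\pi(m)$ for every $m$. In that event the final leaf $Y(x)$ containing $x$ has volume at most $2^{-\sum_m\ell_m}$. Since
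$$N+1=\int_X\frac{dx}{\operatorname{vol}Y(x)},$$
the average of $\mathbb E(N+1)$ over $\pi$ is at least $2^{\sum_m\ell_m}/n!$. Some permutation attains this bound. □

Finally, we show that the order $\sqrt L$ in Theorem 3.2 is sharp.

**Theorem 4.3.** *Let $n\ge3$, $L\ge2$ and $J=\lfloor\sqrt{L/2}\rfloor$. For every deterministic method, with any memory and any order of the list, there is a problem with*
$$N+1\ge\frac{2^J}{3J+1}\,S.$$

*Proof.* We construct a problem on which every tree is large. We then construct a much easier problem on which the method makes the same run.

1. Put $m=2^J$ and $\nu_j=m^{2j+1}$. Give the unit square *order* $J$. Divide each square of order $j\ge1$ into $2m\times2m$ subsquares, with columns and rows numbered from zero. A subsquare has order $j-1$ if the sum of its two indices is odd. Otherwise it is *void* and is not divided further.

Call $Y_1\times Y_2$ the *base* of $Y$. Put $\varphi_0(Y)=0$ if either

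- its base lies in a void square, or
- its base lies in an even row or an even column of a square of some order $j\ge1$, and $w(Y_3)\le1/\nu_{j-1}$.

Otherwise put $\varphi_0(Y)=1$. Since $(2m)^J\le2^L$ and $\nu_{J-1}\le2^L$, the construction respects the resolution, and all cells are finished. Run the method on this problem, and let $N$ be its number of bisections.

2. We prove that $N+1\ge\nu_J$. Fix nondyadic values of $x_3,\dots,x_n$. The tree of the run induces a bisection tree on this planar section. Give each leaf $Y$ that intersects the section the cost $1/w(Y_3)$. Call a square $E$ *isolated* if every leaf base in the section that meets $E$ lies in $E$. We claim that the leaves in an isolated square of order $j$ cost at least $\nu_j$ in total.

This is clear if one of them has $w(Y_3)\le1/\nu_j$, which is necessarily the case for $j=0$. Otherwise, none is finished on account of a square of order greater than $j$. Each base in $E$ then lies in a subsquare, an even row, or an even column of $E$.

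Group the subsquares into $m^2$ dyadic $2\times2$ groups. No leaf base contains a group, so the smallest node of the planar tree containing a group halves it. Suppose the cut separates its two columns, and consider its subsquare in the odd column and even row. Every leaf base meeting this subsquare lies in that odd column. It must therefore lie in a subsquare or an even row, and in either case it lies in our subsquare. So this subsquare, of order $j-1$, is isolated. A cut between the two rows is symmetric.

By induction the total cost is at least $m^2\nu_{j-1}=\nu_j$. Apply this to the unit square and integrate over $x_3,\dots,x_n$. Each leaf contributes at most 1, so $N+1\ge\nu_J$.

3. Put $\varphi(Y)=1$ if $Y$ contains a box bisected in the run, and $\varphi(Y)=0$ otherwise. Then $\varphi\le\varphi_0$, and the two functions agree on every generated box. The method therefore makes the same run for $\varphi$.

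For a square $E$ of order $j$, let $q(E)$ count the bisected boxes with base in $E$. Let $s(E)$ be the least number of leaves needed for $E\times[0,1]^{n-2}$ in the new problem. We claim that
$$s(E)\le2^{-j}Jq(E)+(2j+1)m^{2j}. \tag{5}$$

If $j=0$, the third side of each counted box has level less than $J$. Bisect, in direction 3 only, these intervals and all dyadic intervals containing them. This takes at most $Jq(E)$ cuts, and no resulting piece contains a counted box.

If $j\ge1$, first cut $E$ into columns. Finish each even column with $\nu_{j-1}$ slabs in direction 3, using $m^{2j}$ leaves in total. Cut the odd columns into subsquares. Of these, $m^2$ are void, and the other $m^2$ are treated recursively. Starting with rows has the same direct cost and uses the remaining $m^2$ subsquares of order $j-1$. The better choice costs no more than the average, so
$$s(E)\le m^{2j}+m^2+\tfrac12\sum_{E'}s(E'),$$
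where $E'$ ranges over all $2m^2$ subsquares of order $j-1$. Since $\sum q(E')\le q(E)$, induction gives (5).

For the unit square, (5) and part 2 yield
$$S\le2^{-J}JN+(2J+1)2^{-J}\nu_J\le(3J+1)2^{-J}(N+1).\qquad\square$$

**Corollary 4.4.** *For fixed $n\ge3$ and a given cut-off level, the best worst-case value of $(N+1)/S$ among deterministic methods is $2^{\Theta(\sqrt L)}$ as $L\to\infty$. In particular, no such method guarantees $N\le S\,\mathrm{poly}(L)$.*

## 5. Summary and conclusions

For isotone inclusion functions, a given cut-off level and fixed dimension, direction selection can be nearly optimal on every problem without any extra evaluation. The record of which boxes remained unfinished is enough information. Rule F shows that storage polynomial in $L$ suffices for any exponent above one. Such a guarantee is impossible for rules without memory, and also in best-first order, even when the minimum value is known.

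The results concern the cost of verification. They do not bound the time $N_0$ needed to find a good cut-off level. The polynomial factors are large, and we make no claim of a numerical advantage over Rules A to D on easy problems. The lower bounds use specially constructed inclusion functions. We leave open whether a loss polynomial in $L$ can be achieved by randomized rules, or by deterministic rules when $n=2$.
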